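\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Limits of User Clustering in a Multi-Relay Cooperative Random Access Wireless System}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Earlier work on two-relay random access found large gains when the users form isolated clusters, and took the isolation as given. This paper determines how much of the gain is available for arbitrary user positions. We consider $N$ saturated users in the plane with a common transmission probability $q\le 1/2$, under Rayleigh fading, multi-packet reception and negligible noise. The designer places $K$ relays, which may decline packets, and fixes the user powers within a ratio $2^{b-1}$. Suppose that the path loss exponent exceeds two and that the users are at least unit distance apart in a square of side $2^L\sqrt N$. For large $N$, the best throughput that can be given to every user with stable relay queues is $\exp(-\Theta(qN/\kappa))$ on the worst layout, where $\kappa=\min\{K,\,b(1+K/L)\}$. With enough power range, every layout therefore performs like $K$ isolated clusters, up to a constant in the exponent. No channel gains can improve this order. For path loss exponent two and unrestricted layouts, the same law holds with $\kappa=\min\{K/\log(2K),\,b\}$.
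\end{abstract}

\section{Introduction}

Cooperation at the network level lets a relay store packets that miss the destination and forward them later. Under random access, however, a relay faces the same contention as the destination, and another relay that hears the same users may add little. Papadimitriou, Pappas, Traganitis and Angelakis~\cite{source} observed this in a system with two relays. They also found a remedy: if the users form two clusters and each relay hears only one of them, the throughput rises sharply.

The isolation of the clusters is an assumption in~\cite{source}. In the simulations with Multi-Packet Reception (MPR), the links from a cluster to the other relay are made longer and are given path loss exponent $4$ instead of $2$. The authors suggest that clustering techniques could approach their results in similar settings, and that the results could guide the choice of the number of relays. We ask how far such gains can go when the user positions are given and all links obey one path loss law.

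\subsection{Related Work}

A single relay with MPR was analyzed in~\cite{single}. Later studies of two relays treat adaptive transmissions~\cite{adaptive} and the shortest queue policy~\cite{jsq}, and~\cite{partial} lets a relay accept only part of the traffic. These works take the link success probabilities as given. Slotted ALOHA with many receivers is studied in~\cite{munari} for statistically identical links, and in~\cite{bajovic} for users and base stations placed uniformly at random. For the success probability under Rayleigh fading, and the divergence of interference at exponent two, see~\cite{haenggi}.

Worst-case positions have mainly been studied for scheduled transmissions. Moscibroda and Wattenhofer~\cite{mw} used exponentially spaced points to show that equal powers can prevent spatial reuse. Avin, Lotker and Pignolet~\cite{alp} showed that the advantage of power control in the plane is at most logarithmic in the available power. Our example in Section~\ref{sec:chain} builds on these two ideas. Kesselheim~\cite{kess} approximates the largest feasible subset of given links within a constant factor. Halld\'orsson and Tonoyan~\cite{ht} schedule a minimum spanning tree in $O(\log^*\Delta)$ slots, where $\Delta$ is the ratio of the largest to the smallest distance, and show that this is tight for that tree. In our problem there is no schedule. One power vector must serve all users, the receivers are placed freely, and many users share each receiver. To our knowledge, no matching bounds were known for this problem.

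\subsection{Contribution}

We keep the access rule of~\cite{source}, with a given probability $q\le1/2$ common to all users, and measure the throughput of the worst user. We assume that (i) the relays can be placed anywhere and may decline packets; (ii) the powers can be raised until noise is negligible; (iii) the user powers are constant in time and differ by a ratio of at most $2^{b-1}$.

We first show that ideal clustering can hardly be improved. With $K$ relays and any channel gains, the worst user obtains at most four times the first-hop throughput of $K+1$ equal isolated clusters. The extra cluster accounts for the destination.

Our main result determines how closely this ideal can be approached. Let the users be at least unit distance apart in a square of side $2^L\sqrt N$, and let the path loss exponent be $\alpha>2$. For large $N$, the optimal throughput on the worst layout is $\exp(-\Theta(qN/\kappa))$, where
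\begin{equation}\label{eq:kappa}
\kappa=\min\{K,\;b\,(1+K/L)\}.
\end{equation}
Thus $\kappa$ is the number of clusters that can be guaranteed. It equals $K$ once $b\ge\min\{K,L\}$, however the users are arranged. With equal powers it falls to order $1+K/L$. For $\alpha=2$, with no restriction on the layout, the corresponding number is $\min\{K/\log(2K),b\}$. The logarithmic loss occurs on a square grid for every choice of powers. The constants in these results are large, so we also treat two relays separately with explicit constants.

Section~\ref{sec:model} gives the model. Section~\ref{sec:analysis} derives the general bounds, the clustering procedure and the hard layouts. Sections~\ref{sec:above} and~\ref{sec:two} apply them to $\alpha>2$ and $\alpha=2$, and obtain the number of relays needed for a given load. Section~\ref{sec:concl} concludes.

\section{System Model}\label{sec:model}

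\subsection{Network Model}

A \emph{layout} consists of $N$ users at distinct points $x_1,\dots,x_N$ of the plane. The destination is at any other point, and all our results hold wherever it is. A packet occupies one time slot, and feedback is immediate and reliable. Every user always has a packet and transmits independently in each slot with probability $q\in(0,1/2]$. The offered load is $G=qN$.

Up to $K\ge1$ half-duplex relays share the channel with the users. They have infinite buffers and no traffic of their own. Relay $R_k$ transmits with probability $q_{R_k}$ when its queue is nonempty. If it decodes a packet of user $i$ that the destination missed, it stores and acknowledges the packet with an admission probability that may depend on $i$ and $k$. An unacknowledged packet stays with its user. Admission probabilities, taken from~\cite{partial}, are our only addition to the protocol of~\cite{source}. We call the relays and the destination \emph{receivers}, and write $K'=K+1$.

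A \emph{design} fixes the relay positions, which may be any unoccupied points, the powers of all nodes, and the transmission and admission probabilities of the relays. The only power constraint is that the user powers satisfy
\begin{equation}\label{eq:range}
\max_i P_i\le 2^{b-1}\min_i P_i ,\qquad b\in[1,\infty].
\end{equation}
So $b=1$ means equal powers, and each further unit adds about $3$~dB of range.

For $L\ge1$, let $\mathcal X(N,L)$ be the class of layouts with pairwise distances at least $1$ that lie in a square of side $2^L\sqrt N$. A square grid has $L=1$, and a larger $L$ permits a less even density. After rescaling, every layout belongs to some class.

\subsection{Physical Layer Model}

A node with power $P$ is received at distance $r$ with power $APr^{-\alpha}$, where $\alpha\ge2$. The fading variables $A$ are exponential with mean one, and independent over links and slots. A packet is decoded if and only if its Signal to Interference plus Noise Ratio is at least $\gamma>0$. The noise power is $\eta$. Put
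\[
\beta=\frac{\gamma}{1+\gamma},\qquad g_i(y)=P_i|x_i-y|^{-\alpha},\qquad a_{ij}(y)=\frac{g_j(y)}{g_i(y)} .
\]
Suppose that user $i$ transmits and the relays are silent. Averaging over the fading and the other users' attempts, a receiver at $y$ decodes the packet with probability
\begin{equation}\label{eq:s}
s_i(y)=e^{-\gamma\eta/g_i(y)}\prod_{j\ne i}\left(1-q\,\frac{\gamma a_{ij}(y)}{1+\gamma a_{ij}(y)}\right).
\end{equation}
Define the \emph{contention} of user $i$ at $y$ as
\[
W_i(y)=\sum_{j\ne i}\min\{1,a_{ij}(y)\}.
\]
The quantity $\gamma a/(1+\gamma a)$ lies between $\beta\min\{1,a\}$ and $(1+\gamma)\min\{1,a\}$. Also $e^{-2t}\le1-t\le e^{-t}$ for $0\le t\le1/2$. Hence
\begin{equation}\label{eq:sW}
e^{-\gamma\eta/g_i(y)}\,e^{-2(1+\gamma)qW_i(y)}\le s_i(y)\le e^{-\beta qW_i(y)} .
\end{equation}
Scaling all user powers preserves (\ref{eq:range}) and the contentions, so the designer can bring the noise factor arbitrarily close to $1$.

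Throughout, $\log$ has base $2$ and $t^+=\max\{t,0\}$. The positive constants $c$ and $C$, and those in $\Theta(\cdot)$, depend only on $\alpha$ and $\gamma$. They may change from line to line.

\subsection{Queue Stability}

\begin{definition}
The relay queues start empty. They are \emph{stable} if the law of their lengths converges to a probability distribution. The throughput $\mu_i$ is the lower limit, as $t\to\infty$, of the expected number of distinct packets of user $i$ delivered in $t$ slots, divided by $t$. For a given layout, $K$ and $b$, we denote by $\mu^*$ the supremum of $\min_i\mu_i$ over the designs with stable queues.
\end{definition}

\section{Analysis}\label{sec:analysis}

In this section we reduce the throughput problem to a problem about contention, and then develop the tools for bounding the contention from both sides. Each result is stated at the end of its derivation.

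\subsection{Throughput Bounds and Stability of the Relays}

A delivered packet must first be decoded from its user by some receiver. Relay transmissions can only hinder this. Moreover, a packet decoded by a receiver carries at least a fraction $\beta$ of the total power arriving there, so a receiver decodes at most $1/\beta$ packets per slot. Therefore
\begin{equation}\label{eq:upper}
\mu_i\le q\min\Big\{1,\sum_{y}s_i(y)\Big\},\qquad \sum_i\mu_i\le\frac1\beta ,
\end{equation}
where $y$ runs over the receivers. These bounds hold for every storage and forwarding rule, including both MPR strategies of~\cite{source}.

Conversely, suppose that each user $i$ is assigned a relay, at $y(i)$, with $qs_i(y(i))\ge v>0$. Discard unused relays, and let $N_k$ be the number of users assigned to $R_k$. Put $\nu=\min\{v,1/(16N)\}$. Each relay admits only its own users, and admits user $i$ with probability $\nu/(qs_i(y(i)))$. Set $q_{R_k}=N_k/(2N)$. Choose the relay powers so high that the destination decodes a relay with probability at least $1/2$ whenever the other relays are silent.

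The probabilities $q_{R_k}$ sum to $1/2$. Thus, in every state, any set of relays is silent with probability at least $1/2$. A nonempty queue $k$ is then served with probability at least $N_k/(8N)$, while its expected number of arrivals is at most $N_k\nu\le N_k/(16N)$. Let $Q_{R_k}$ be its length. The increments are bounded, so $\sum_kQ_{R_k}^2$ has drift at most
\[
B-\sum_k\frac{N_k}{8N}\,Q_{R_k}
\]
for some finite $B$. The empty state can be reached from every state and has a self-loop. By Foster's criterion, the queues are stable.

The drift bound also shows that the expected backlog after $t$ slots is $O(\sqrt t)$. In each slot, user $i$ passes a packet to the destination or to its relay with probability at least $\nu/2$. Hence $\mu_i\ge\nu/2$. Together with (\ref{eq:sW}), this gives the following.

\begin{lemma}\label{lem:stable}
Fix at most $K$ relay positions and user powers satisfying (\ref{eq:range}). If every user has a relay with $qs_i\ge v$, then $\mu^*\ge\min\{1/(32N),v/2\}$. If every user has a relay with $W_i\le W$, then
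\[
\mu^*\ge\min\Big\{\frac1{32N},\;\frac q4\,e^{-2(1+\gamma)qW}\Big\}.
\]
\end{lemma}

\subsection{An Upper Bound for Arbitrary Channel Gains}

In this subsection the mean received powers $g_i(y)$ may be any positive numbers. Put $\lambda=1-q\beta$. Since $q\beta\le1/2$, we have $\lambda^{1/(q\beta)}\ge1/4$.

Rank the users at each receiver by decreasing mean received power. By (\ref{eq:s}), the user of rank $r+1$ has $s_i(y)\le\lambda^r$. Suppose first that $N/K'\ge1/(q\beta)$, and let $r_0=\lfloor N/K'-1/(q\beta)\rfloor$. At least $N-K'r_0\ge K'/(q\beta)$ users are outside the first $r_0$ ranks at every receiver. By (\ref{eq:upper}), their total throughput is at most
\[
qK'\sum_{r\ge r_0}\lambda^r=\frac{K'\lambda^{r_0}}{\beta}.
\]
One of them therefore has $\mu_i\le q\lambda^{r_0}\le4q\lambda^{N/K'-1}$. If $N/K'<1/(q\beta)$, the last expression is at least $q$, so the bound holds as well.

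\begin{theorem}\label{thm:ceiling}
For any mean channel gains and any design with at most $K$ relays,
\[
\min_i\mu_i\le4q\,(1-q\beta)^{N/(K+1)-1}\le 8q\,e^{-\beta G/(K+1)} .
\]
\end{theorem}

\begin{remark}
Without noise, an isolated cluster of $N/K'$ equally strong users has $qs_i=q\lambda^{N/K'-1}$. So overlapping coverage, receiver diversity and power control together gain at most a factor $4$ over this value. If the destination cannot hear the users, the same proof gives $K$ in place of $K+1$.
\end{remark}

\subsection{Computation of the Powers and the Clusters}\label{sec:sweep}

Fix a layout in $\mathcal X(N,L)$, with the axes parallel to its square. The procedure has three real parameters: a target number of clusters $n\in[1,N]$, a step $\epsilon\in(0,2]$ and an exponent $\sigma>2$. Put $m=N/n$.

We sweep from small scales to large ones. Whenever a square radiates more than $m$ users would at full power, we turn its users down. The reduction tapers off around the square, so that it barely changes the power ratios between close neighbors. The use of a quadtree that is also refined next to crowded squares is familiar from mesh generation~\cite{beg}.

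\subsubsection{The powers}

A \emph{cell of level} $k\in\mathbb Z$ is a half-open square of the grid $2^k\mathbb Z^2$. It has four \emph{children} of level $k-1$. Let $k_0$ be the least integer with $4^{k_0+1}>m$, and let $T$ be the least integer with $2^T\ge2^L\sqrt m$. Then
\[
0\le T-k_0<L+2\le3L .
\]
A cell of side $1/2$ contains at most one user, so a cell of level below $k_0$ contains at most $m$ users. At most $(\sqrt n+2)^2\le9n$ cells of level $T$ contain users.

Set $p_j^k=1$ for all users $j$ and all $k\le k_0$. The \emph{weight} of a cell $S$ of level $k$ is $w(S)=\sum_{x_j\in S}p_j^k$. A cell of level $k<T$ is \emph{heavy} if $w(S)>m$. Let $H_k$ be the union of the heavy cells of level $k$. For $k<T$ define
\[
\theta_k(z)=\big(1-2^{-k}\operatorname{dist}(z,H_k)\big)^+,\qquad p_j^{k+1}=p_j^k\,2^{-\epsilon\theta_k(x_j)},
\]
with $\theta_k=0$ if $H_k$ is empty. The output is $p_j=p_j^T$. We put $p_j^k=p_j$ for $k>T$.

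The total power starts at $N$ and never increases. Each heavy cell $S$ removes $(1-2^{-\epsilon})w(S)\ge\epsilon w(S)/3$ from it. Summing over all levels,
\begin{equation}\label{eq:budget}
\sum_{S\text{ heavy}}w(S)\le\frac{3N}{\epsilon}.
\end{equation}
In particular, there are at most $3n/\epsilon$ heavy cells. At most $\min\{3L,3n/\epsilon\}$ levels contain one, and so
\begin{equation}\label{eq:prange}
2^{-3\min\{\epsilon L,\,n\}}\le p_j\le1 .
\end{equation}

Next, $|\theta_l(x_i)-\theta_l(x_j)|\le\min\{1,2^{-l}|x_i-x_j|\}$. The sum of these bounds over $l\ge k$ is at most $3+\log(1+2^{-k}|x_i-x_j|)$. Thus, for all users $i,j$ and every level $k$,
\begin{equation}\label{eq:smooth}
\frac{p_j}{p_i}\le64\,\big(1+2^{-k}|x_i-x_j|\big)^{\epsilon}\;\frac{p_j^k}{p_i^k}.
\end{equation}

\subsubsection{The clusters}

For cells $S,S'$ of level $k$ with centers $z,z'$, let $\rho(S,S')=\max\{1,2^{-k}\|z-z'\|_\infty\}$. The sum $Z=\sum_{S'}\rho(S,S')^{-\sigma}$ over the cells of that level is finite and depends only on $\sigma$. We \emph{mark} a cell $S$ in each of the following cases:
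\begin{itemize}
\item[(a)] $S$ has level $T$ and contains a user;
\item[(b)] $S$ has level below $T$, and at least two of its children contain more than $m$ users each;
\item[(c)] $S$ has level below $T$, and $\sum_{S'}w(S')\rho(S,S')^{-\sigma}>m$, where the sum is over the heavy cells of the same level.
\end{itemize}

There are at most $9n$ cells of type (a). The cells of level below $T$ with more than $m$ users form a finite forest. Its leaves are disjoint, so there are at most $n$ of them, and hence at most $n$ cells of type (b). Summing the expression in (c) over all $S$ and using (\ref{eq:budget}) shows that there are at most $3Zn/\epsilon$ cells of type (c).

No cell of level below $k_0$ is marked, so each user $i$ lies in a smallest marked cell. Its \emph{home cell} is the child of that cell that contains $x_i$. Since $\epsilon\le2$,
\begin{equation}\label{eq:count}
\text{the number of home cells is at most }(80+12Z)\,n/\epsilon .
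\end{equation}

Let $S$ be the home cell of user $i$, and let $h<T$ be its level. Every cell of level $k\le h$ that contains $x_i$ is unmarked. If $\theta_k(x_i)>0$ for such a $k$, this cell would equal or touch a heavy cell, and would be marked by (c). Hence $\theta_k(x_i)=0$ for $k\le h$, and for every $k$,
\begin{equation}\label{eq:own}
p_i^k\ge2^{-\epsilon(\min\{k,T\}-h)^+}.
\end{equation}
Also, $S$ fails (c), and the cells of level $h$ that are not heavy have weight at most $m$. Therefore
\begin{equation}\label{eq:potential}
\sum_{S'\text{ of level }h}w(S')\,\rho(S,S')^{-\sigma}\le(1+Z)\,m .
\end{equation}

\subsubsection{The relays}

An unmarked cell of level $k<T$ fails (b), so it has a child with at most $m$ users. When we give such a cell a relay, we put the relay at an unoccupied point of this child, at distance at least $2^{k-3}$ from the child's boundary. The relay is then within $2^{k+1}$ of every point of the cell, and at most $m$ users are closer to it than $2^{k-3}$.

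\begin{remark}\label{rem:round}
To meet (\ref{eq:range}) it is enough to find powers in $[2^{-b},1]$. Raising those below $2^{1-b}$ to that value at most doubles each contention.
\end{remark}

\subsection{Layouts That Resist Clustering}\label{sec:chain}

We now construct layouts on which a limited power range is costly. Let $N\ge8K$ and $b<\infty$, and take an integer $\ell$ with $1\le\ell\le2K'$. Put $u=\lceil2K'/\ell\rceil$, so that $2K'\le u\ell\le4K'\le N$.

Divide the users as evenly as possible into $u\ell$ groups. Each group has between $N/(2u\ell)$ and $2N/(u\ell)$ users, and fits with unit spacing in a disc of radius $r=\sqrt{2N/(u\ell)}\ge1$. Form $u$ chains of $\ell$ groups each. Relative to the origin of its chain, group $t=1,\dots,\ell$ is centered at $(8^tr,0)$. Its \emph{guard disc} has the same center and radius $8^tr/2$.

The guard discs of a chain are disjoint and lie inside a square of side $2\cdot8^\ell r$. Put these $u$ squares in a $\lceil\sqrt u\rceil\times\lceil\sqrt u\rceil$ array. The array has side at most $8^{\ell+1}\sqrt N$, so the layout belongs to $\mathcal X(N,3\ell+3)$.

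Consider any design. At least half of the guard discs contain no receiver. Some chain therefore has at least $\ell/2$ groups whose guard discs are free of receivers, and these groups contain at least $N/(4u)$ users. By (\ref{eq:range}), these users fall into at most $b$ classes such that the powers within a class differ by at most a factor $2$. Let $U$ be a class with at least $N/(4ub)$ users, and take $i\in U$ with the largest group index $t$.

Every receiver $y$ is at distance at least $8^tr/2-r\ge8^tr/4$ from $x_i$. Every $j\in U$ is within $8^tr$ of $x_i$. Thus $|x_j-y|\le5|x_i-y|$, and
\[
W_i(y)\ge\frac{5^{-\alpha}}2\Big(\frac N{4ub}-1\Big)
\]
at every receiver. We apply (\ref{eq:sW}) and (\ref{eq:upper}), with $u\le8K/\ell$.

\begin{lemma}\label{lem:chain}
Let $N\ge8K$, and let $1\le\ell\le2K'$ be an integer. There is a layout in $\mathcal X(N,3\ell+3)$ on which, for every finite $b$,
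\[
\mu^*\le CKq\exp\Big(-\frac{c\,G\ell}{bK}\Big).
\]
\end{lemma}

\subsection{The Case of Two Relays}

With a single receiver, the weakest user has throughput at most
\[
\mu_{\rm one}=q(1-q\beta)^{N-1}.
\]
We show that two relays always improve the exponent if the powers are unrestricted, and that they may fail to do so with equal powers. Assume $N\ge9$.

Take a smallest closed disc that contains at least $N/8$ users, and let $r>0$ be its radius. The concentric disc of radius $3r/2$ is covered by seven discs of radius $3r/4$, so at least $N/8$ users lie outside it. This is the standard ring separator argument. Put the first relay at an unoccupied point $y_1$ within $r/20$ of the center, and let
\[
P_j=\min\{|x_j-y_1|,\,5r/4\}^\alpha .
\]
A user within $5r/4$ of $y_1$ has $a_{ij}(y_1)\le1$ for all $j$. It has $a_{ij}(y_1)\le(7/8)^\alpha$ for the users outside the larger disc.

Every other user has the maximum power, and is assigned to a second relay at $y_2$. As $y_2$ moves to infinity, $a_{ij}(y_2)$ tends to $P_j/P_i\le1$. This limit is at most $(7/8)^\alpha$ for the users in the smaller disc. By (\ref{eq:s}), if $y_2$ is far enough and the powers are scaled up enough, every user has
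\[
qs_i\ge\tfrac12\,\xi^{N/8}\mu_{\rm one},\qquad
\xi=\frac{1-q\gamma/(\gamma+(8/7)^\alpha)}{1-q\beta}>1 .
\]

Now let the powers be equal, let $N\ge K+2$, and take $x_i=(N^{3i},0)$. The rings $|x_i|/N<|y|<N|x_i|$ are disjoint, so the ring of some user $i\ge N-K-1$ contains no receiver. Let $j<i$. If $|y|\le|x_i|/N$, then $|x_j-y|\le|x_i-y|$. If $|y|\ge N|x_i|$, then $|x_j-y|\le\frac N{N-1}|x_i-y|$. In both cases $a_{ij}(y)\ge1-\alpha/N$, so the factor of $j$ in (\ref{eq:s}) is at most $(1-q\beta)(1+\alpha/N)$. Hence $s_i(y)\le e^\alpha(1-q\beta)^{N-K-2}$ at every receiver. Lemma~\ref{lem:stable} and (\ref{eq:upper}) give the following.

\begin{theorem}\label{thm:second}
Let $N\ge9$. If $K=2$ and $b=\infty$, every layout has
\[
\mu^*\ge\min\Big\{\frac1{32N},\;\frac14\,\xi^{N/8}\mu_{\rm one}\Big\}.
\]
If $b=1$ and $K\le N-2$, some layout has $\mu^*\le(K+1)2^{K+1}e^\alpha\mu_{\rm one}$.
\end{theorem}

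\section{Results for Path Loss Exponents Above Two}\label{sec:above}

In this section $\alpha>2$, and $\kappa$ is given by (\ref{eq:kappa}). We show that the procedure of Section~\ref{sec:sweep} matches the upper bounds for all $K$, $b$ and $L$, provided that there are enough users.

\subsection{Throughput of the Worst User}

\subsubsection{Lower bound}

Let $K\le N$. Put $\epsilon_0=\min\{1,(\alpha-2)/2\}$ and $\sigma=\alpha-\epsilon_0>2$. Run the procedure with a step $\epsilon\le\epsilon_0$, use the powers $p_j$, and give one relay to each home cell.

Let user $i$ have home cell $S$ of level $h$, with its relay at $y$. The users closer to $y$ than $2^{h-3}$ contribute at most $m$ to $W_i(y)$. Let $j$ be any other user, let $S'$ be its cell of level $h$, and write $\rho=\rho(S,S')$. Then
\[
|x_i-y|\le2^{h+1},\qquad |x_j-y|\ge2^{h-3}\rho,\qquad |x_i-x_j|\le3\cdot2^h\rho .
\]
By (\ref{eq:own}) we have $p_i^h=1$. So (\ref{eq:smooth}) at level $h$ gives
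\[
a_{ij}(y)\le64\,(4\rho)^\epsilon\,p_j^h\,(16/\rho)^\alpha\le C\,p_j^h\,\rho^{-\sigma}.
\]
Summing over $j$ and using (\ref{eq:potential}), we obtain
\begin{equation}\label{eq:W}
W_i(y)\le Cm=CN/n ,
\end{equation}
where $C$ does not depend on $\epsilon$.

It remains to choose $\epsilon$ and $n$. By (\ref{eq:count}), (\ref{eq:prange}) and Remark~\ref{rem:round}, we need $Cn/\epsilon\le K$ and $3\min\{\epsilon L,n\}\le b$. For a small constant $c$, each of the following choices meets both conditions:
\begin{align*}
\epsilon&=\epsilon_0, & n&=c\min\{K,b\};\\
\epsilon&=\min\{\epsilon_0,\,b/(3L)\}, & n&=c\,\epsilon K .
\end{align*}
Since $\kappa\le\min\{K,b\}+\min\{K,bK/L\}$, the larger of the two values of $n$ is at least a constant times $\kappa$. If this value is at least $1$, then (\ref{eq:W}) gives $W_i\le CN/\kappa$ for all users. Otherwise $\kappa\le C$, and one relay with equal powers gives $W_i\le N\le CN/\kappa$. In both cases Lemma~\ref{lem:stable} applies.

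\subsubsection{Upper bound}

Let $N\ge8K$. If $L<6$ or $b=\infty$, then $\kappa\ge K/6$, and Theorem~\ref{thm:ceiling} gives $\mu^*\le8qe^{-cG/\kappa}$ on every layout. Otherwise apply Lemma~\ref{lem:chain} with
\[
\ell=\min\{\lfloor L/3\rfloor-1,\;2K'\}\ge\tfrac19\min\{L,K\}.
\]
The layout lies in $\mathcal X(N,L)$, and its exponent is at least $cG/(b(1+K/L))$. Theorem~\ref{thm:ceiling} gives the exponent $cG/K$ on the same layout. Taking the larger of the two completes the proof of our main result.

\begin{theorem}\label{thm:main}
Let $\alpha>2$ and $\kappa=\min\{K,b(1+K/L)\}$. If $N\ge K$, every layout in $\mathcal X(N,L)$ satisfies
\begin{equation}\label{eq:mainlow}
\mu^*\ge\min\Big\{\frac1{32N},\;\frac q4\,e^{-CG/\kappa}\Big\}.
\end{equation}
If $N\ge8K$, some layout in $\mathcal X(N,L)$ satisfies
\begin{equation}\label{eq:mainup}
\mu^*\le CKq\,e^{-cG/\kappa}.
\end{equation}
In particular, for fixed $q,K,b,L$ and all sufficiently large $N$, the infimum of $\mu^*$ over $\mathcal X(N,L)$ is $\exp(-\Theta(qN/\kappa))$.
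\end{theorem}

\begin{remark}
The theorem concerns large loads $G$, as in the simulations of~\cite{source}, where $q=0.25$ for up to $50$ users. If $q$ could be lowered to about $1/N$, the destination alone would give throughput of order $1/N$. The construction is still useful for a tunable $q$ when the relays forward over a separate channel. With $b=\infty$, $K\le N$ and $q=K/(2N)$, it gives every user of every layout a first-hop throughput of at least $cK/N$. No schedule can give all users more than $K'/(\beta N)$.
\end{remark}

\subsection{The Number of Relays Required}

By (\ref{eq:upper}), a throughput of $1/(32N)$ per user is within a constant factor of the best possible. For a class of layouts, let $K^*$ be the least $K$ for which $\mu^*\ge1/(32N)$ on the whole class. If $G\ge1$ then $K^*\le N$: a relay very close to each user gives $s_i\ge1/2$ with equal powers, and Lemma~\ref{lem:stable} applies.

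Let $G$ be large and $L\le\sqrt G$. By (\ref{eq:mainlow}), the target is met when $K\le N$ and $\kappa\ge CG/\log G$. The latter holds for $K\ge C(1+L/b)\,G/\log G$.

Conversely, suppose that the target is met with $K\le\min\{N/8,G^2\}$. Then (\ref{eq:mainup}) forces $\kappa\ge cG/\log G$, and so $K\ge cG/\log G$. If $b<L$, then $b\le\sqrt G$, and (\ref{eq:kappa}) also forces $bK/L\ge cG/\log G$. Values $K>\min\{N/8,G^2\}$ satisfy the lower bound below automatically.

\begin{corollary}
Let $\alpha>2$, let $G$ exceed a sufficiently large constant, and let $1\le L\le\sqrt G$. For the class $\mathcal X(N,L)$,
\[
K^*=\Theta\left(\min\Big\{N,\;\Big(1+\frac Lb\Big)\frac{G}{\log G}\Big\}\right).
\]
\end{corollary}

\section{Results for Path Loss Exponent Two}\label{sec:two}

We now take $\alpha=2$, the exponent of the links from users to their own relay in~\cite{source}. We allow all layouts and put
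\[
\kappa_2=\min\{K/\log(2K),\;b\}.
\]

\subsection{Throughput of the Worst User}

\subsubsection{Lower bound}

Let $K\le N$. Run the procedure of Section~\ref{sec:sweep} with $\epsilon=2$ and $\sigma=3$. Every cell of level at most $T$ then has weight at most $4m$. Indeed, this holds below level $k_0$. If it holds at a level $k<T$, then after the update each cell of that level has total power at most $m$, so it holds at level $k+1$. A cell of level $k>T$ has weight at most $4m\cdot4^{k-T}$.

Let user $i$ have a home cell of level $h$. Combining these bounds with (\ref{eq:own}), every cell $S'$ of any level $k$ satisfies
\begin{equation}\label{eq:ratio}
w(S')/p_i^k\le4m\cdot4^{(k-h)^+}.
\end{equation}

Put $\delta=1/\log(4n)$, and let $t$ be the least integer with $4^t\ge1/\delta$. Use the powers $P_j=p_j^{1-\delta}$. The cell of level $h-t$ that contains $x_i$ is unmarked. Give it a relay, at $y$, and do the same for all users. Each home cell gives rise to at most $4^t\le4/\delta$ relays, so by (\ref{eq:count}) there are at most $Cn\log(4n)$ in total.

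We have $|x_i-y|\le2^{h-t+1}$, and at most $m$ users are closer to $y$ than $2^{h-t-3}$. For $k\ge h-t-3$, let $A_k$ be the set of users with $2^k\le|x_j-y|<2^{k+1}$. They lie in at most $25$ cells of level $k$, and within $18\cdot2^k$ of $x_i$. By (\ref{eq:smooth}) and (\ref{eq:ratio}),
\[
\sum_{j\in A_k}\frac{p_j}{p_i}\le Cm\,4^{(k-h)^+}.
\]
H\"older's inequality and $(N/m)^\delta=n^\delta\le2$ now give
\[
\sum_{j\in A_k}\frac{P_j}{P_i}\le N^\delta\big(Cm\,4^{(k-h)^+}\big)^{1-\delta}\le Cm\,4^{(1-\delta)(k-h)^+}.
\]
Therefore
\[
W_i(y)\le m+Cm\sum_{k\ge h-t-3}4^{h-t-k}\,4^{(1-\delta)(k-h)^+}\le Cm\Big(1+\frac{4^{-t}}\delta\Big)\le Cm .
\]
Take $n=c\kappa_2$ with $c$ small. Then at most $K$ relays are used, and (\ref{eq:prange}) shows that the powers lie in $[2^{-b},1]$. By Remark~\ref{rem:round}, we obtain admissible powers with $W_i\le CN/\kappa_2$ for all users. If $c\kappa_2<1$, one relay with equal powers gives this bound, as before.

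\subsubsection{Upper bound on a grid}

Let $N\ge6000K$ and $M=\lfloor\sqrt N\rfloor$. Put $M^2$ users on the grid $\{1,\dots,M\}^2$. The remaining users can be anywhere, since they only add contention. Set
\[
r=\frac{M}{27\sqrt{K'}}\ge1,\qquad t_0=rK'^{1/4},
\]
and consider any receivers and any powers.

Call a grid user \emph{close} if, for some $k$, its $k$th nearest receiver is within $rk^{1/4}$. Such a user has at least $2^l$ receivers within $r2^{(l+1)/4}$ for some integer $l\ge0$. A disc of radius $R\ge1$ contains at most $9R^2$ grid points. Counting pairs of a user and a receiver, the number of close users is at most
\[
\sum_{l\ge0}9K'r^2\,2^{(l+1)/2}\,2^{-l}\le44K'r^2\le\frac{M^2}{16}.
\]

Let $U$ be the set of the other grid users. For an integer $1\le t\le M/2$, each grid point has between $2t$ and $8t$ grid points at distance $t$ in the maximum norm. So $U$ contains at least $2tM^2-2\cdot8t\cdot M^2/16=tM^2$ ordered pairs $(i,j)$ at this distance. At least half of them have $P_j\ge P_i$.

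For $i\in U$, let $J_i$ be the sum of $r^2/|x_i-x_j|^2$ over the $j\in U$ with $P_j\ge P_i$ and $|x_i-x_j|\ge t_0$. Then
\[
\sum_{i\in U}J_i\ge\sum_{t_0\le t\le M/2}\frac{tM^2}2\cdot\frac{r^2}{2t^2}
\ge\frac{M^2r^2}4\ln\frac M{4t_0}\ge\frac{M^2r^2}{16}\ln K' .
\]
Hence some $i\in U$ has $J_i\ge(r^2/16)\ln K'\ge cN\log(2K)/K$.

Let $y_k$ be the $k$th nearest receiver of this user. Then $|x_i-y_k|\ge rk^{1/4}$, and each $j$ counted in $J_i$ has $|x_i-x_j|\ge t_0\ge rk^{1/4}$. Thus
\[
\min\{1,a_{ij}(y_k)\}\ge\left(\frac{|x_i-y_k|}{|x_i-y_k|+|x_i-x_j|}\right)^2\ge\frac{\sqrt k\,r^2}{4|x_i-x_j|^2},
\]
and $W_i(y_k)\ge\sqrt k\,J_i/4$. With $z=\beta qJ_i/4$, the bounds (\ref{eq:sW}) and (\ref{eq:upper}) yield
\[
\mu_i\le q\min\Big\{1,\sum_{k\ge1}e^{-z\sqrt k}\Big\}\le Cq\,e^{-z}.
\]
The last step uses the first term of the minimum for $z<1$ and the second for $z\ge1$. On this layout, for every $b$,
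\begin{equation}\label{eq:grid}
\mu^*\le Cq\exp\Big(-\frac{c\,G\log(2K)}K\Big).
\end{equation}

When $b<K/\log(2K)$, we use instead Lemma~\ref{lem:chain} with $\ell=2K'$, which gives the exponent $cG/b$. Together with Lemma~\ref{lem:stable}, this proves the following.

\begin{theorem}\label{thm:two}
Let $\alpha=2$. If $N\ge K$, every layout satisfies (\ref{eq:mainlow}) with $\kappa_2$ in place of $\kappa$. If $N\ge6000K$, some layout satisfies (\ref{eq:mainup}) with $\kappa_2$ in place of $\kappa$, and the grid satisfies (\ref{eq:grid}) even with unrestricted powers.
\end{theorem}

\subsection{The Number of Relays Required}

Let $b=\infty$ and let $G$ be large. By Theorem~\ref{thm:two}, the target $1/(32N)$ is met when $K\le N$ and $K/\log(2K)\ge CG/\log G$. Since also $K^*\le N$, we have $K^*\le CG$.

Conversely, suppose that the target is met on the grid. If $K>N/6000$, then $K\ge cG$. Otherwise (\ref{eq:grid}) gives $K/\log(2K)\ge cG/\log G$. For large $G$ this implies $\log(2K)\ge\frac12\log G$, and again $K\ge cG$.

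\begin{corollary}
Let $\alpha=2$ and $b=\infty$, and let $G$ exceed a sufficiently large constant. For the class of all layouts of $N$ users, $K^*=\Theta(G)$.
\end{corollary}

\section{Conclusions}\label{sec:concl}

We studied how far user clustering can improve a cooperative random access system with a fixed common transmission probability, freely placed relays with admission control, and negligible noise. For the worst user, no channel gains improve on the first-hop throughput of equal isolated clusters, one per receiver, by more than a factor $4$. For $\alpha>2$, the exponent of this ideal can be reached up to a constant on every planar layout, and (\ref{eq:kappa}) gives the loss when the power range is limited. For $\alpha=2$, a logarithmic loss in the number of clusters is unavoidable even on a grid.

Our bounds determine the exponents only up to constant factors, so they describe scaling and do not predict the throughput of small systems. The best constants remain open, as does the dependence on $L$ when $\alpha=2$. Other natural extensions are individual transmission probabilities, a limit on the absolute power, and relays restricted to given sites.

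\end{document}
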